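\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oi}[1]{\mathopen{]}#1\mathclose{[}}
\newcommand{\ro}[1]{[#1\mathclose{[}}
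\newcommand{\lo}[1]{\mathopen{]}#1]}
\newcommand{\fin}{\hfill$\diamond$}
\numberwithin{equation}{section}

\begin{document}
\title[A global minimum principle for optimal reinsurance]{A global minimum principle for optimal reinsurance under distributional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acciaio, Albrecher and Garc\'ia Flores proved that an optimal reinsurance treaty minimizes a Lagrangian claim by claim, provided that the problem is differentiable and has finitely many inequality constraints. We extend this principle to risk measures and constraints that depend in an arbitrary way on the distributions of the totals retained in disjoint subportfolios. The Lagrangian then contains a function of each retained total and a price for reinsured layers. No smoothness or constraint qualification is needed for the distributional part, and for a linear objective and convex constraints the resulting conditions are necessary and sufficient. Subportfolios may overlap if the constraints are monotone; without monotonicity, the principle fails for every overlapping family. We apply the results to de Finetti's problem with any law-invariant risk measure, and to the minimization of the reinsurer's variance under prescribed retained distributions.
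\end{abstract}
\maketitle

\section{Introduction}
Since the work of de Finetti \cite{dF}, Borch \cite{Borch} and Arrow \cite{Arrow}, optimal reinsurance forms have been derived for a large variety of criteria; see \cite[Ch.~8]{ABT} for a survey. Treaties with an additional source of randomness appear in Gajek \& Zagrodny \cite{GZ} and Albrecher \& Cani \cite{AC}. Guerra \& Centeno \cite{GC} used them as a relaxation, regarding a treaty as the joint distribution $\eta$ of the claim $x$ and the reinsured amount $y$, and Guerra \& Moura \cite{GM} did so for dependent risks.

Acciaio, Albrecher \& Garc\'ia Flores \cite{AAG} developed this viewpoint into a general method for $n$ risks. Their two main results describe the support of an optimal treaty. If the risk measure and finitely many inequality constraints have derivatives in all directions, given by integral kernels $p$ and $g$, then $y$ minimizes a Lagrangian $h=rp+\lambda\cdot g$ over the whole box $[0,x]$ \cite[Prop.~4.7]{AAG}. This excludes the Value-at-Risk. If the derivatives are available only within a convex set $\cC$ of treaties, then $y$ minimizes $h$ over \emph{some} closed set $I\ni y$ \cite[Prop.~4.4]{AAG}. That set depends on the unknown optimum and may carry no information. For instance, it is constructed from translations of small pieces of the treaty, so it reduces to $\{y\}$ when the distributions of the retained amounts are prescribed. Such constraints are treated in \cite[Sec.~5]{AAG} as an iterated transport problem, and numerically in \cite[Ex.~6.9]{AAG}. More recently, Shyamalkumar \& Wang \cite{SW} considered expected value premiums and one constraint on the retained total. For convex lower semi-continuous risk functionals they related the constrained and the penalized problem, and they solved the cases of the variance, the Conditional Value-at-Risk and the Value-at-Risk, without assuming a density.

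In this paper we obtain a global principle whenever $\cC$ is defined by a convex set of distributions for the totals retained in disjoint subportfolios. Writing $t_j$ and $s_j$ for the gross and the retained total of subportfolio $j$, we show that an optimal treaty solves
\begin{equation}\tag{M}
\text{minimize}\quad h(x,y)+\sum_j\varphi_j(s_j)+\sum_j\Lambda_j(\oi{s_j,t_j})\quad\text{over }y\in I(x).
\end{equation}
Here $\varphi_j$ is a non-negative function and $\Lambda_j$ is a measure, which prices the reinsured layer. The polytope $I(x)$ is computed from the constraints and excludes only layers that no treaty in $\cC$ can cede. If $h$ satisfies a one-sided Lipschitz condition, we can take $I(x)=[0,x]$. Since a single tuple of distributions forms a convex set, (M) applies to criteria that are neither differentiable, nor continuous, nor convex in these distributions.

Our main results are Propositions \ref{prop:dual} and \ref{prop:main}. The first shows that (M), together with a slackness condition, is \emph{equivalent} to minimality of $\int h\,d\eta$ on $\cC$, with no constraint qualification. The second is the resulting principle for nonlinear problems. It gives \cite[Prop.~4.7]{AAG} when there are no subportfolios, and it makes \cite[Prop.~4.4]{AAG} global for all sets $\cC$ of the above kind, including those of \cite[Ex.~6.3 and 6.9]{AAG}. We do not treat every convex set $\cC$. Proposition \ref{prop:sharp} shows that disjointness is exactly the condition on the subportfolios under which (M) holds for all distributional constraints, and that the Lipschitz condition cannot be replaced by a weaker modulus of continuity.

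\medskip
\noindent\textbf{Notations.} We write $\mathscr P(A)$ for the Borel probability measures on $A$, with the weak topology, and $f_\#\xi$ for the image of $\xi$ under $f$. For $\nu,\nu'\in\mathscr P(\R_+)$, $F_\nu$ is the distribution function, $F_\nu^{-1}$ is the quantile function, and $\nu\prec_1\nu'$ means $F_\nu\ge F_{\nu'}$. Inequalities between vectors are componentwise, and $[0,x]=\{y\mid 0\le y\le x\}$. Open intervals are written $\oi{a,b}$, and l.s.c.\ stands for lower semi-continuous.

\medskip
\noindent\textbf{Organization of the paper.} Section \ref{sec:link} relates the problem to duality in constrained optimal transport, and Section \ref{sec:form} fixes the setting. Section \ref{sec:lin} treats linear objectives. Section \ref{sec:gen} passes to general risk measures and proves that the assumptions are sharp. Section \ref{sec:ex} contains examples, with some computations left to the appendix, and Section \ref{sec:con} closes with open questions.

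\section{The link with constrained optimal transport}\label{sec:link}
If the distributions of the retained totals are fixed, minimizing $\int h\,d\eta$ is a multi-marginal optimal transport problem, and (M) expresses the existence of dual optimizers. The classical existence theorem of Kellerer \cite{Kel} needs an integrably bounded cost, whereas here the cost is $+\infty$ unless $s_j\le t_j$ for all $j$. For a single risk this is the directional transport of Nutz \& Wang \cite{NW}, who found the optimal coupling for supermodular costs. Beiglb\"ock et al.\ \cite{BGMS} showed that potentials may fail to exist under this very constraint, and constructed them for two marginals under a connectedness assumption. Moameni \& Temgoua \cite{MT} obtained dual attainment for finite costs and finitely many additional linear constraints, under a Slater-type condition or an error bound. The interpretation of multipliers of stochastic dominance constraints as utility functions is due to Dentcheva \& Ruszczy\'nski \cite{DR1,DR2}, also under a Slater-type condition.

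Our approach is modelled on martingale transport. From Beiglb\"ock, Nutz \& Touzi \cite{BNT} we take the idea of splitting the line into irreducible components, on which normalized potentials are compact. Beiglb\"ock, Lim \& Ob{\l}\'oj \cite{BLO} showed that one-sided regularity of the cost gives global potentials, and Lim \cite{Lim} and Che, Lim \& Sun \cite{CLS} treated several marginals under irreducibility. Two further ingredients are needed here. We normalize each potential by subtracting its running minimum, that is, by the Skorokhod reflection. Moreover, the marginals range over a convex set that need not have a dominating measure, so an almost sure limit of potentials is not enough and has to be regularized.

\section{Problem formulation}\label{sec:form}
As in \cite{AAG}, the claim distribution $\mu\in\mathscr P(\R^n_+)$ is absolutely continuous and has finite first moments. A \emph{treaty} is a probability measure $\eta$ on $\cA_R=\{(x,y)\mid x\in\R^n_+,\ y\in[0,x]\}$ with first marginal $\mu$. The set $\M$ of treaties is convex, closed and tight, hence compact.

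We call $h:\cA_R\to\R$ a \emph{kernel} if it is continuous and $H(x)=\max_{y\in[0,x]}|h(x,y)|$ is $\mu$-integrable. By measurable selection, the latter just says that $h$ is integrable under every treaty. Truncating $h$ at $\pm C$ changes $\int h\,d\eta$ by at most $\int_{\{H>C\}}H\,d\mu$, so $\eta\mapsto\int h\,d\eta$ is continuous on $\M$.

Fix distinct non-empty \emph{subportfolios} $B_1,\dots,B_k\subset\{1,\dots,n\}$, $k\ge0$, and put
\[
t_j(x)=\sum_{i\in B_j}x_i,\qquad s_j(x,y)=\sum_{i\in B_j}(x_i-y_i),\qquad \mu_j={t_j}_\#\mu .
\]
We partition $\{1,\dots,k\}$ into sets $J$ and $K$. The distribution of $s_j$ will be bounded from above for $j\in J$ and prescribed for $j\in K$.

\begin{definition}\label{def:C}
A treaty $\eta$ matches $\nu=(\nu_1,\dots,\nu_k)\in\mathscr P(\R_+)^k$ if ${s_j}_\#\eta\prec_1\nu_j$ for $j\in J$ and ${s_j}_\#\eta=\nu_j$ for $j\in K$. Given a non-empty convex set $\cN\subset\mathscr P(\R_+)^k$ whose elements satisfy $\nu_j\prec_1\mu_j$ for $j\in K$, we let
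\[
\cC=\{\eta\in\M\mid \eta\text{ matches some }\nu\in\cN\}.
\]
\end{definition}
The requirement $\nu_j\prec_1\mu_j$ only discards tuples that no treaty matches. We do not assume that $\cN$ is closed. Except in Proposition \ref{prop:sharp}(i), the following is in force.

\begin{assumption}\label{ass}
For $j\in K$, the set $B_j$ is disjoint from all other subportfolios.
\end{assumption}
The set $\cC$ is convex. It is non-empty, since $\nu\in\cN$ is matched by retaining the fraction $F_{\nu_j}^{-1}(F_{\mu_j}(t_j))/t_j$ of each claim in $B_j$, $j\in K$, and ceding all other claims.

Let $j\in K$. If $S\le T$ are random variables with distributions $\nu_j$ and $\mu_j$, then, as $\mu_j$ has no atoms,
\begin{equation}\label{eq:cross}
\PP(S<a<T)=F_{\nu_j}(a-)-F_{\mu_j}(a)=:\Delta_j^\nu(a).
\end{equation}
The function $\Delta_j^\nu$ is l.s.c., so the set of levels that can be reinsured,
\[
U_j=\{a>0\mid \Delta_j^\nu(a)>0\text{ for some }\nu\in\cN\},
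\]
is open. Define the closed sets
\begin{align*}
D_j&=\{(s,t)\mid 0\le s\le t,\ \oi{s,t}\subset U_j\},\\
I(x)&=\{y\in[0,x]\mid (s_j(x,y),t_j(x))\in D_j\text{ for all }j\in K\}.
\end{align*}
Applying \eqref{eq:cross} on a countable dense subset of $\R_+\setminus U_j$, we see that $(S,T)\in D_j$ a.s.\ whenever $\nu\in\cN$. Hence every $\eta\in\cC$ is concentrated on $\{y\in I(x)\}$.

\begin{definition}
A multiplier $\psi$ consists of Borel functions $\varphi_j:\R_+\to[0,\infty]$, $j=1,\dots,k$, non-decreasing for $j\in J$, and locally finite measures $\Lambda_j$ on $U_j$, $j\in K$. We write
\begin{align*}
\psi(x,y)&=\sum_{j=1}^k\varphi_j(s_j(x,y))+\sum_{j\in K}\Lambda_j(\oi{s_j(x,y),t_j(x)}),\qquad y\in I(x),\\
\langle\psi,\nu\rangle&=\sum_{j=1}^k\int\varphi_j\,d\nu_j+\sum_{j\in K}\int\Delta_j^\nu\,d\Lambda_j,\qquad\qquad \sigma(\psi)=\sup_{\nu\in\cN}\langle\psi,\nu\rangle .
\end{align*}
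\end{definition}
If $\eta$ matches $\nu\in\cN$, then \eqref{eq:cross} and Tonelli's theorem give
\begin{equation}\label{eq:weak}
\int\psi\,d\eta\le\langle\psi,\nu\rangle\le\sigma(\psi).
\end{equation}
The first inequality is an equality if ${s_j}_\#\eta=\nu_j$ for all $j$.

\section{Optimal reinsurance with distributional constraints}\label{sec:lin}
We begin with a linear objective, to which the general case will be reduced.

\begin{proposition}\label{prop:dual}
Let $h$ be a kernel and $v=\inf_{\eta\in\cC}\int h\,d\eta$.
\begin{itemize}
\item[(i)] There are a multiplier $\psi$ with $\sigma(\psi)<\infty$ and $u\in L^1(\mu)$ such that
\[
u(x)=\min_{y\in I(x)}(h+\psi)(x,y)\quad\mu\text{-a.e.},\qquad v=\int u\,d\mu-\sigma(\psi).
\]
A treaty $\eta^*\in\cC$ attains $v$ if and only if
\begin{align}
\eta^*\Big(\Big\{(x,y)\ \Big|\ y\in\argmin_{I(x)}\,(h+\psi)(x,\cdot)\Big\}\Big)&=1,\label{eq:min}\\
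\int\psi\,d\eta^*&=\sigma(\psi).\label{eq:slack}
\end{align}
\item[(ii)] Suppose that, for some $L\ge0$, the function $h(x,y)+Ly_i$ is non-decreasing in $y_i$ for every $i\in\bigcup_{j\in K}B_j$. Then (i) also holds with each $U_j$ replaced by $\oi{0,\infty}$, so that $I(x)=[0,x]$. In this case the $\varphi_j$ can be taken l.s.c.\ and $\Lambda_j(da)=L\,da$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:suff}
Condition \eqref{eq:slack} is complementary slackness: no admissible tuple of distributions has a higher price than the one used by $\eta^*$. The two conditions are sufficient for \emph{any} multiplier with $\sigma(\psi)<\infty$. Indeed, for $\eta\in\cC$, disintegration with respect to $\mu$ and \eqref{eq:min} give $\int(h+\psi)\,d\eta\ge\int(h+\psi)\,d\eta^*$, while \eqref{eq:weak} and \eqref{eq:slack} give $\int\psi\,d\eta\le\int\psi\,d\eta^*$. Note also that absolute continuity will only be used to ensure that $\mu_j$ has no atoms for $j\in K$. If $K=\varnothing$, it is not needed, and the hypothesis of (ii) is void.\fin
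\end{remark}

We use two standard results. The minimax theorem of Fan \cite{Fan} gives $\min_z\sup_f\Theta(z,f)=\sup_f\min_z\Theta(z,f)$ if $z$ ranges over a compact convex set, $f$ over a convex set, and the real function $\Theta$ is affine in each variable and continuous in $z$. By \cite[Lemma~A1.1]{DS}, for non-negative random variables $\xi_m$ there are $\xi_m'\in\operatorname{conv}(\xi_m,\xi_{m+1},\dots)$ converging a.s.\ in $[0,\infty]$.

\begin{proof}[Proof of Proposition \ref{prop:dual}]
We prove both parts together, in six steps. In case (i) put $L=0$. In case (ii) replace $U_j$ by $\oi{0,\infty}$ throughout, which does not affect \eqref{eq:weak}. Let $H'=H+L\sum_{j\in K}t_j\in L^1(\mu)$.

For $\nu\in\cN$, let $\gamma_j^\nu$ be the distribution of $(F_{\nu_j}^{-1}(V),F_{\mu_j}^{-1}(V))$, with $V$ uniform on $\oi{0,1}$. It depends continuously on $\nu$, and it is concentrated on $D_j$ if $j\in K$. Fix a dense sequence $(\nu^\ell)$ in $\cN$ and write $\gamma_j^\ell=\gamma_j^{\nu^\ell}$.

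\medskip
\noindent\textit{Step 1. For every $m\ge1$ there are bounded continuous functions $f_1,\dots,f_k$ on $\R_+$, vanishing at $0$ and non-decreasing for $j\in J$, such that}
\begin{equation}\label{eq:step1}
\int\min_{y\in[0,x]}\Big(h+\sum_jf_j(s_j)\Big)\,d\mu-\sum_j\int f_j\,d\nu_j^\ell\ \ge\ v-\frac1m,\qquad \ell\le m.
\end{equation}
Let $f$ range over the convex cone of all tuples of functions of this type, let $(\eta,\nu)$ range over $\M\times\operatorname{conv}(\nu^1,\dots,\nu^m)$, and put
\[
\Theta((\eta,\nu),f)=\int h\,d\eta+\sum_j\Big(\int f_j(s_j)\,d\eta-\int f_j\,d\nu_j\Big).
\]
The supremum over $f$ equals $\int h\,d\eta\ge v$ if $\eta$ matches $\nu$, and $+\infty$ otherwise. By the minimax theorem, some $f$ satisfies $\Theta(\cdot,f)\ge v-1/m$. Now take $\nu=\nu^\ell$, and let $\eta$ be given by a Borel selection of the minimizers in \eqref{eq:step1}.

\medskip
\noindent\textit{Step 2. There are continuous functions $u^m$, $\varphi_j^m\ge0$ and $E_j^m$ with the following properties. We have $\varphi_j^m(0)=0$. For $j\in J$, $\varphi_j^m$ is non-decreasing and $E_j^m=0$. For $j\in K$, $E_j^m$ is non-decreasing, and $E_j^m(s)=Ls$ in case (ii). Finally, $|u^m|\le H'$, and $w_j^m(s,t)=\varphi_j^m(s)+E_j^m(t)-E_j^m(s)$ satisfies}
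\begin{gather}
u^m\le h+\sum_jw_j^m(s_j,t_j)\quad\text{on }\cA_R,\label{eq:sub}\\
\sum_j\int w_j^m\,d\gamma_j^\ell\le\int u^m\,d\mu-v+\frac1m,\qquad \ell\le m.\label{eq:val}
\end{gather}
We omit the index $m$. For $j\in J$ let $\varphi_j=f_j$. For $j\in K$ let
\[
A_j(s)=-\min_{0\le a\le s}\big(f_j(a)+La\big),\qquad E_j(s)=A_j(s)+Ls,\qquad\varphi_j=f_j+E_j .
\]
Then $A_j$ is bounded, continuous and non-decreasing, $\varphi_j\ge0=\varphi_j(0)$, and $w_j(s,t)=f_j(s)+E_j(t)$. Let $u(x)$ be the minimum over $y\in[0,x]$ of the right-hand side of \eqref{eq:sub}. Passing from $f_j$ to $w_j$ adds the same finite constant $\sum_j\int E_j\,d\mu_j$ to both terms on the left of \eqref{eq:step1}, which proves \eqref{eq:val}.

Given $x$ and $j\in K$, let $a_j$ minimize $f_j(a)+La$ on $[0,t_j]$. Then
\begin{equation}\label{eq:aj}
\varphi_j(a_j)=0,\qquad A_j(a_j)=A_j(t_j).
\end{equation}
By Assumption \ref{ass}, some $y\in[0,x]$ has $s_j=a_j$ for all $j\in K$ and $s_j=0$ for all $j\in J$. Hence $u\le H'$, and clearly $u\ge-H$. This settles case (i).

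In case (ii) we keep $u$ and $\varphi_j$ but delete $A_j$ from $E_j$. This decreases $w_j$ on $\{s\le t\}$, so only \eqref{eq:sub} has to be checked. Put $\tilde h=h+L\sum_{j\in K}(t_j-s_j)$ and fix $(x,y)\in\cA_R$. For each $j\in K$ with $A_j(s_j)<A_j(t_j)$ we have $a_j>s_j$, and we reduce the amounts $y_i$, $i\in B_j$, until the retained total equals $a_j$. By Assumption \ref{ass}, no other total changes. Let $y'$ be the resulting vector and $s_j'=s_j(x,y')$. By hypothesis, $\tilde h(x,y')\le\tilde h(x,y)$. By \eqref{eq:aj}, $\varphi_j(s_j')\le\varphi_j(s_j)$ for all $j$, and $A_j(s_j')=A_j(t_j)$ for all $j\in K$. Therefore
\[
u(x)\le\tilde h(x,y')+\sum_j\varphi_j(s_j')\le\tilde h(x,y)+\sum_j\varphi_j(s_j),
\]
which is \eqref{eq:sub} with $E_j(s)=Ls$ for $j\in K$.

\medskip
\noindent\textit{Step 3. We may assume that $u^m\to u$ $\mu$-a.e.\ and that, with $\bar w_j=\limsup_mw_j^m$ and $\sigma_0=\int u\,d\mu-v$,}
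\begin{gather}
u(x)\le h(x,y)+\sum_j\bar w_j(s_j,t_j)\quad\text{for $\mu$-a.e.\ $x$ and all }y\in[0,x],\label{eq:sub2}\\
\sum_j\int\bar w_j\,d\gamma_j^\ell\le\sigma_0\quad\text{for all }\ell.\label{eq:val2}
\end{gather}
The properties in Step 2 are preserved under subsequences, and under convex combinations of terms with indices $\ge m$ if the same weights are used for all functions. Applying \cite[Lemma~A1.1]{DS} successively to $u^m+H'$ under $\mu$ and to $\varphi_j^m$ under $\sum_\ell2^{-\ell}\nu_j^\ell$, we may thus assume that $u^m\to u$ $\mu$-a.e., hence in $L^1(\mu)$, and that $\varphi_j^m$ converges $\nu_j^\ell$-a.e.\ for all $j$ and $\ell$.

Let $j\in K$. We claim that the increments of $E_j^m$ over any compact subinterval of $U_j$ are bounded in $m$. This is clear in case (ii). In case (i), let $a\in U_j$. By \eqref{eq:cross}, the open set $\{s<a-\delta,\ t>a+\delta\}$ has positive $\gamma_j^\nu$-measure for some $\delta>0$ and $\nu\in\cN$. By density, it has measure $\kappa>0$ under some $\gamma_j^\ell$. For $m\ge\ell$, \eqref{eq:val} then gives
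\[
\kappa\big(E_j^m(a+\delta)-E_j^m(a-\delta)\big)\le\int H'\,d\mu-v+1,
\]
and the claim follows by compactness.

Choose a point $c$ in each connected component $\oi{b,b'}$ of $U_j$. By Helly's theorem and a diagonal argument, we may pass to a subsequence along which
\[
G_j(s)=\lim_m\big(E_j^m(c)-E_j^m(s)\big),\qquad s\in\ro{b,b'},
\]
exists for every component and every $j\in K$. The intervals $\ro{b,b'}$ are disjoint. On each of them $G_j$ is non-increasing and finite, except that $G_j(b)=+\infty$ is possible. Along this subsequence, put $\bar\varphi_j=\limsup_m\varphi_j^m$ for all $j$.

For $j\in J$ we have $\bar w_j(s,t)=\bar\varphi_j(s)$. If $j\in K$, $(s,t)\in D_j$ and $t$ is not an endpoint of a component, there are two possibilities:
\begin{equation}\label{eq:cases}
\begin{aligned}
&t\in\oi{b,b'},\ s\in[b,t]:&&\bar w_j(s,t)=\bar\varphi_j(s)+G_j(s)-G_j(t);\\
&t\notin U_j,\ s=t:&&\bar w_j(s,t)=\bar\varphi_j(t).
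\end{aligned}
\end{equation}
In all these cases $w_j^m(s,t)$ converges as soon as $\varphi_j^m(s)$ does. The endpoints are countable, so $0\le w_j^m\to\bar w_j$ holds $\gamma_j^\ell$-a.e. Now \eqref{eq:val2} follows from \eqref{eq:val} by Fatou's lemma, and \eqref{eq:sub2} follows from \eqref{eq:sub}.

\medskip
\noindent\textit{Step 4. There is a multiplier $\psi$ such that $\langle\psi,\nu^\ell\rangle\le\sigma_0$ for all $\ell$, and}
\begin{equation}\label{eq:sub3}
u(x)\le(h+\psi)(x,y)\quad\text{for $\mu$-a.e.\ $x$ and all }y\in I(x).
\end{equation}
For $j\in J$, put $\varphi_j(0)=0$, $\varphi_j(s)=\bar\varphi_j(s-)$ for $s>0$, and $w_j(s,t)=\varphi_j(s)$.

For $j\in K$ and each component $\oi{b,b'}$, let $\chi_j$ be the l.s.c.\ envelope of $\bar\chi_j=\bar\varphi_j+G_j$ on $\ro{b,b'}$. The function $s\mapsto G_j(s+)$ is l.s.c.\ and lies below $\bar\chi_j$, hence below $\chi_j$. We may therefore define
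\[
\varphi_j(s)=\chi_j(s)-G_j(s+)\ge0\quad\text{on }\ro{b,b'},\qquad\Lambda_j=-dG_j\quad\text{on }\oi{b,b'},
\]
with $\varphi_j(b)=0$ if $G_j(b+)=\infty$. Outside the intervals $\ro{b,b'}$ let $\varphi_j=\bar\varphi_j$. This defines $\psi$. In case (ii), $G_j(s)=L(c-s)$ on $\R_+$, so $\varphi_j$ and $\Lambda_j$ have the asserted form.

For $j\in K$, let $Z_j$ consist of the endpoints of the components, the discontinuities of $G_j$, and the points $t\in U_j$ with
\[
\chi_j(t)<\liminf_{s\uparrow t}\bar\chi_j(s).
\]
For a point $t$ of the last kind there are rationals $q$ and $a<t$, with $a$ in the same component, such that $\chi_j(t)<q$ and $\bar\chi_j>q$ on $\oi{a,t}$. Then $\chi_j\ge q$ on $\oi{a,t}$, so $t$ is the first point to the right of $a$ at which $\chi_j<q$. Thus $(a,q)$ determines $t$. It follows that $Z_j$ is countable and $\mu_j(Z_j)=0$.

For $(s,t)\in D_j$ put $w_j(s,t)=\varphi_j(s)+\Lambda_j(\oi{s,t})$. If $t\notin Z_j$, then
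\begin{equation}\label{eq:w}
w_j(s,t)=\begin{cases}\chi_j(s)-G_j(t),&t\in U_j,\\ \bar\varphi_j(t),&t\notin U_j.\end{cases}
\end{equation}
Comparing with \eqref{eq:cases}, we get $w_j\le\bar w_j$ $\gamma_j^\ell$-a.e. By \eqref{eq:cross}, $\langle\psi,\nu\rangle=\sum_j\int w_j\,d\gamma_j^\nu$, so \eqref{eq:val2} yields $\langle\psi,\nu^\ell\rangle\le\sigma_0$.

To prove \eqref{eq:sub3}, fix $x$ such that \eqref{eq:sub2} holds and $t_j\notin Z_j$ for all $j\in K$, and fix $y\in I(x)$. We construct $y^N\to y$ in $I(x)$. If $j\in K$ and $t_j\in\oi{b,b'}$, there are $s_j^N\in[b,t_j]$ with $s_j^N\to s_j$ and $\bar\chi_j(s_j^N)\to\chi_j(s_j)$. For $s_j<t_j$ this is the definition of the envelope, and for $s_j=t_j$ it holds because $t_j\notin Z_j$. We realize the total $s_j^N$ by moving $(y_i)_{i\in B_j}$ along the segment towards $0$ or towards $(x_i)_{i\in B_j}$. For $i\in\bigcup_{j\in J}B_j$ we multiply the retained amount by $1-1/N$. All other coordinates are left unchanged. These prescriptions are compatible by Assumption \ref{ass}, and $\bar w_j(s_j(x,y^N),t_j)\to w_j(s_j,t_j)$ for every $j$. As $h$ is continuous, \eqref{eq:sub2} at $y^N$ gives \eqref{eq:sub3} in the limit.

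\medskip
\noindent\textit{Step 5. We have $\sigma(\psi)\le\sigma_0$, and $\psi(x,\cdot)$ is l.s.c.\ on $I(x)$ for $\mu$-a.e.\ $x$.}

\smallskip
For $j\in J$ the function $\varphi_j$ is l.s.c., which together with \eqref{eq:w} proves the second claim. For $j\in K$, define on $D_j$
\[
\hat w_j(s,t)=\big(\chi_j(s)-G_j(t-)\big)_+\ \text{ if }t\in U_j,\qquad\hat w_j(s,t)=0\ \text{ otherwise}.
\]
For each component, the set $D_j\cap\{b<t<b'\}$ is relatively open and its points have $s\in\ro{b,b'}$. Since $\chi_j$ and $t\mapsto-G_j(t-)$ are l.s.c., the non-negative function $\hat w_j$ is l.s.c.\ on the closed set $D_j$. By \eqref{eq:w},
\[
\int w_j\,d\gamma_j^\nu=\int\hat w_j\,d\gamma_j^\nu+\int_{\R_+\setminus U_j}\bar\varphi_j\,d\mu_j,
\]
and the last term does not depend on $\nu$. By the portmanteau theorem, $\nu\mapsto\langle\psi,\nu\rangle$ is l.s.c.\ on $\cN$. It is at most $\sigma_0$ on a dense subset, hence on all of $\cN$.

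\medskip
\noindent\textit{Step 6. Any multiplier that satisfies \eqref{eq:sub3} and the two claims of Step 5 has the properties stated in (i).}

\smallskip
For $\eta\in\cC$, the definition of $\sigma_0$ gives
\[
\int h\,d\eta-v=\int(h+\psi-u)\,d\eta+\Big(\sigma(\psi)-\int\psi\,d\eta\Big)+\big(\sigma_0-\sigma(\psi)\big).
\]
The three terms on the right are non-negative by \eqref{eq:sub3}, \eqref{eq:weak} and Step 5, so they all tend to zero along a minimizing sequence. Thus $\sigma(\psi)=\sigma_0$. Moreover, the conditional expectations of $h+\psi-u$ given $x$ tend to zero in $L^1(\mu)$, hence a.e.\ along a subsequence. Therefore $u(x)=\inf_{I(x)}(h+\psi)(x,\cdot)$ a.e., and the infimum is attained because $I(x)$ is compact. Finally, $\eta^*$ attains $v$ if and only if the first two terms vanish, which is \eqref{eq:min} and \eqref{eq:slack}.
\end{proof}

\begin{remark}\label{rem:lip}
If $|h(x,y)-h(x,y')|\le L\sum_i|y_i-y_i'|$, then the $\varphi_j$ in (ii) can be taken finite, and Lipschitz for $j\in J$. To see this, note that the construction gives $\varphi_j(0)=0$, and replace $\varphi_j$ by
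\[
s\mapsto\min_{0\le a\le s}\big(\varphi_j(a)+2L(s-a)\big).
\]
This function is finite, l.s.c.\ and at most $\varphi_j$, and for $j\in J$ it is non-decreasing and $2L$-Lipschitz. Given $y$ and levels $a_j\le s_j$, we can increase $y$ by at most $\sum_j(s_j-a_j)$ in total, so that the retained totals equal $a_j$ for $j\in K$ and are at most $a_j$ for $j\in J$. This increases $\tilde h$ by at most $2L\sum_j(s_j-a_j)$. Hence \eqref{eq:sub3} persists and Step 6 applies.\fin
\end{remark}

\section{More general risk measures}\label{sec:gen}
We now minimize an arbitrary functional $\cP:\M\to\R$ over
\[
\cS=\Big\{\eta\in\cS_0\ \Big|\ \cG(\eta)\le0,\ \int q\,d\eta=0\Big\},
\]
where $\cS_0\subset\M$ and $\cG:\M\to\R^m$ are arbitrary and $q$ is a vector of $d$ kernels.

\begin{proposition}\label{prop:main}
Let $\eta^*$ minimize $\cP$ on $\cS$, and let $\cC$ be as in Definition \ref{def:C} with $\eta^*\in\cC\subset\cS_0$. Assume that there is a kernel $p$ with
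\begin{equation}\label{eq:upper}
\limsup_{\varepsilon\downarrow0}\frac{\cP(\eta^*+\varepsilon(\eta-\eta^*))-\cP(\eta^*)}{\varepsilon}\le\int p\,d(\eta-\eta^*),\qquad\eta\in\cC,
\end{equation}
and that the same holds for $\cG$ with a vector $g$ of kernels. Then there are a non-zero $(r,\lambda,\kappa)\in\R_+\times\R_+^m\times\R^d$ with $\lambda\cdot\cG(\eta^*)=0$ and a multiplier $\psi$ with $\sigma(\psi)<\infty$ such that \eqref{eq:min} and \eqref{eq:slack} hold for
\[
h=rp+\lambda\cdot g+\kappa\cdot q .
\]
If $h$ satisfies the hypothesis of Proposition \ref{prop:dual}(ii), one can take $I(x)=[0,x]$.

One can take $r=1$ if $m=d=0$. More generally, this is possible if $0$ is an interior point of $\{\int q\,d\eta\mid\eta\in\cC\}$ and some $\eta\in\cC$ satisfies $\int q\,d\eta=0$ and $\cG(\eta^*)+\int g\,d(\eta-\eta^*)<0$.
\end{proposition}

The qualification for $r=1$ concerns only the finitely many constraints $\cG$ and $q$, and not those contained in $\cN$. The separation argument below is that of \cite[Prop.~4.2]{AAG}.

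\begin{proof}
The vectors
\[
\Big(\int p\,d(\eta-\eta^*),\ \cG(\eta^*)+\int g\,d(\eta-\eta^*),\ \int q\,d\eta\Big),\qquad\eta\in\cC,
\]
form a convex set. It does not meet $\oi{-\infty,0}^{1+m}\times\{0\}$, since otherwise, by \eqref{eq:upper}, the treaty $\eta^*+\varepsilon(\eta-\eta^*)$ would be feasible and strictly better than $\eta^*$ for small $\varepsilon$. Hence some non-zero $(r,\lambda,\kappa)$ with $r\ge0$ and $\lambda\ge0$ has a non-negative scalar product with all these vectors. The choice $\eta=\eta^*$ gives $\lambda\cdot\cG(\eta^*)=0$. Thus $\eta^*$ minimizes $\int h\,d\eta$ on $\cC$, and Proposition \ref{prop:dual} applies. If $r=0$ under the last hypothesis, the strict inequality forces $\lambda=0$, and the interior point condition then forces $\kappa=0$, a contradiction.
\end{proof}

\begin{remark}
Suppose that $\cS_0=\cC$, that $\cP(\eta)-\cP(\eta^*)\ge\int p\,d(\eta-\eta^*)$ on $\cC$, and likewise for $\cG$. This is the case for convex functionals with derivatives $p$ and $g$. Then the conditions of Proposition \ref{prop:main} with $r=1$ are also sufficient for $\eta^*\in\cS$ to be optimal. Indeed, by Remark \ref{rem:suff}, every $\eta\in\cS$ satisfies $\cP(\eta)-\cP(\eta^*)\ge\int h\,d(\eta-\eta^*)-\lambda\cdot\cG(\eta)\ge0$.\fin
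\end{remark}

Let $\cL(\eta)=({s_1}_\#\eta,\dots,{s_k}_\#\eta)$. For $\cN=\{\cL(\eta^*)\}$ and $J=\varnothing$, every function of $\cL(\eta)$ is constant on $\cC$, so \eqref{eq:upper} requires nothing of the dependence on these distributions. The following case is typical.

\begin{corollary}\label{cor}
Let $h$ be a kernel, $\cP(\eta)=\cF(\cL(\eta),\int h\,d\eta)$ and $\cS=\{\eta\mid\cL(\eta)\in\cT\}$, where $\cF$ is any real function that is strictly increasing in its last argument and $\cT\subset\mathscr P(\R_+)^k$ is any set. Assume that either
\begin{itemize}
\item[(a)] the subportfolios are pairwise disjoint, and put $J=\varnothing$; or
\item[(b)] $\cF$ is non-decreasing and $\cT$ is downward closed for $\prec_1$, and put $K=\varnothing$.
\end{itemize}
Then every optimal treaty $\eta^*$ satisfies \eqref{eq:min} for $\cN=\{\cL(\eta^*)\}$ and a multiplier with $\sigma(\psi)<\infty$. Conversely, every treaty with this property is optimal for some such $\cF$ and $\cT$.
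\end{corollary}
\begin{proof}
In both cases $\cC\subset\cS$, and a treaty in $\cC$ with a smaller value of $\int h\,d\eta$ than $\eta^*$ would have a smaller value of $\cP$. So Proposition \ref{prop:dual} applies. Conversely, \eqref{eq:slack} is automatic for this $\cN$. By Remark \ref{rem:suff}, $\eta^*$ therefore minimizes $\int h\,d\eta$ on $\cC$, which is a problem of the stated form.
\end{proof}

It remains to see that Assumption \ref{ass} and the Lipschitz condition are needed.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{itemize}
\item[(i)] Let $J=\varnothing$ and let $B_1,\dots,B_k$ be any family that is not pairwise disjoint. There are a uniform distribution $\mu$ on a box, a singleton $\cN$, a Lipschitz kernel $h$ and a minimizer $\eta^*$ of $\int h\,d\eta$ on $\cC$ such that \eqref{eq:min} fails for every multiplier with $\sigma(\psi)<\infty$.
\item[(ii)] Let $\omega:\R_+\to\R_+$ be continuous with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. For $n=k=1$, $J=\varnothing$, $\mu$ uniform on $[0,1]$, $\cN=\{\mu\}$ and $h=-\omega(y)$, the conclusion of Proposition \ref{prop:dual}(ii) fails for every $L$.
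\end{itemize}
\end{proposition}
For $\omega(\delta)=\sqrt\delta$, part (ii) is the example of \cite{BGMS} mentioned in Section \ref{sec:link}.
\begin{proof}
(i) After relabelling, there are $i\in B_1\cap B_2$ and $\ell\in Q=B_2\setminus B_1$. Let $\mu$ be uniform on the box where $x_i\in[n+1,n+2]$ and all other coordinates lie in $[0,1]$, and put $W=\sum_{r\in Q}x_r$. Let $\eta^*$ retain $n-W/2$ of claim $i$, the full claims in $Q$, and nothing else. Denote its retained totals by $s_j^*(x)$, so that $s_1^*=n-W/2$ and $s_2^*=n+W/2$. Take
\[
\cN=\{\cL(\eta^*)\},\qquad h=-|s_1+s_2-2n| .
\]
Under any $\eta\in\cC$ we have $s_2-s_1\le W$, and both sides have the same mean. Hence $s_2-s_1=W$ a.s., and
\[
\Var(s_1+s_2)=2\Var(s_1)+2\Var(s_2)-\Var(W)=0.
\]
So $h=0$ a.s.\ under every $\eta\in\cC$, and $\eta^*$ is a minimizer.

Suppose that \eqref{eq:min} holds with $\sigma(\psi)<\infty$. If $i\in B_j$, then $s_j^*$ is affine in $x$, the coefficient of $x_\ell$ is $\pm1/2$, and $t_j\ge s_j^*+1$. The image of the open box under $s_j^*$ is thus an open interval $O_j$, and $O_j\subset U_j$ by \eqref{eq:cross}. Fix $c_j\in O_j$ and put, for $s\in O_j$,
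\[
f_j(s)=\varphi_j(s)+\Lambda_j(\lo{s,c_j})-\Lambda_j(\lo{c_j,s}),\qquad\Phi(x)=\sum_{j:\,i\in B_j}f_j(s_j^*(x)).
\]
The function $\Phi$ is finite a.e. Let $e_\ell$ be the $\ell$-th unit vector. For a.e.\ $x$ with $1/4<x_\ell<3/4$ and all $0<\delta\le1/4$, changing the retained part of claim $i$ by $\pm\delta/2$ turns each affected total into one of the two values $s_j^*(x\pm\delta e_\ell)\in O_j$. Both changes therefore stay in $I(x)$, and both lower $h$ by $\delta$. Adding the two inequalities given by \eqref{eq:min}, we obtain
\[
\Phi(x+\delta e_\ell)+\Phi(x-\delta e_\ell)-2\Phi(x)\ge2\delta .
\]
Choose $x$ with $3/8<x_\ell<5/8$ such that $\Phi$ is finite and this inequality holds at all points $x+\rho e_\ell$ with rational $|\rho|\le1/8$. Take $\delta=1/(8N)$ and sum the inequalities at $x+r\delta e_\ell$, $|r|<N$, with weights $N-|r|$. This gives
\[
\Phi(x+e_\ell/8)+\Phi(x-e_\ell/8)-2\Phi(x)\ge2\delta N^2=N/4
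\]
for every $N$, a contradiction.

(ii) The only treaty in $\cC$ is $y=0$. If the conclusion held, $f(s)=\varphi_1(s)-Ls$ would be finite a.e.\ on $[0,1]$ and satisfy $f(x-\delta)\ge f(x)+\omega(\delta)$ for a.e.\ $x$ and all $\delta\in[0,x]$. For a.e.\ $x>1/2$ and all $N$ we would get $f(x-1/2)-f(x)\ge N\omega(1/(2N))$, and the right-hand side is unbounded.
\end{proof}

\section{Examples}\label{sec:ex}
We return to two problems from \cite{AAG}.

\begin{example}\label{ex:finetti}
In de Finetti's problem, the insurer minimizes the expected loading $\int\beta\cdot y\,d\eta$, where $0<\beta_1<\dots<\beta_n$, under a constraint on the distribution of the retained total $s$. Here $k=1$ and $B_1=\{1,\dots,n\}$. For given $x$ and $s$, the unique cheapest choice is to cede the lines in the order of their loadings,
\begin{equation}\label{eq:order}
y_i=\min\Big(x_i,\Big(\sum_{r\ge i}x_r-s\Big)_+\Big).
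\end{equation}
Denote its cost by $c(x,s)$. By Corollary \ref{cor}, Proposition \ref{prop:dual}(ii) and Remark \ref{rem:lip}, whatever the constraint, every optimal treaty has the form \eqref{eq:order} with
\[
s\in\argmin_{0\le a\le t_1(x)}\big(c(x,a)+\varphi(a)\big)
\]
for a real-valued l.s.c.\ function $\varphi$. If the constraint is an upper bound on a risk measure that is monotone for $\prec_1$, then $\varphi$ can be taken non-decreasing and Lipschitz, so the insurer acts as if minimizing an expected disutility. This includes distortion risk measures with arbitrary discontinuities, and the same holds if the risk measure is added to the objective.

A larger set $\cN$ gives more information on $\varphi$. Consider Value-at-Risk constraints at several levels, that is, $J=\{1\}$ and
\[
\cN=\{\nu\mid\nu(\oi{c_l,\infty})\le\alpha_l,\ l=1,\dots,M\},
\]
with $0\le c_1<\dots<c_M$ and $1>\alpha_1>\dots>\alpha_M>0$. Put $c_{M+1}=\infty$, $\varphi(\infty)=\sup\varphi$ and $\lambda_l=\varphi(c_{l+1})-\varphi(c_l)$. Then $\varphi\le\varphi(c_1)+\sum_l\lambda_l1_{\oi{c_l,\infty}}$. Both sides have $\sigma=\varphi(c_1)+\sum_l\lambda_l\alpha_l$, as one sees from distributions carried by $c_1,\dots,c_M$ and one large point. In particular, the $\lambda_l$ are finite, and Step 6 applies to the step function. A feasible treaty is therefore optimal if and only if it minimizes
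\[
\beta\cdot y+\sum_l\lambda_l1_{\{s>c_l\}}
\]
over $[0,x]$ almost surely and $\eta(s>c_l)=\alpha_l$ whenever $\lambda_l>0$. For $M=1$ this is the solution in \cite[Ex.~6.3]{AAG}.\fin
\end{example}

\begin{example}\label{ex:var}
In \cite[Ex.~6.9]{AAG}, each of $n$ insurers prescribes the distribution $\nu_j\prec_1\mu_j$ of its retained amount $s_j=x_j-y_j$, and the reinsurer minimizes the variance of its payment $R=\sum_jy_j$. Assume finite second moments. The mean of $R$ is fixed, so we may take $h=R^2$, $B_j=\{j\}$, $J=\varnothing$ and $\cN=\{\nu\}$. Proposition \ref{prop:dual}(ii) applies with $L=0$. Hence there are l.s.c.\ functions $\varphi_j\ge0$ with $\int\varphi_j\,d\nu_j<\infty$ such that a feasible treaty is optimal if and only if, almost surely, $y$ minimizes
\begin{equation}\label{eq:varmin}
\Big(\sum_jy_j\Big)^2+\sum_j\varphi_j(x_j-y_j)\qquad\text{over }[0,x].
\end{equation}
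As a consequence, whenever insurer $j$ receives a payment and $s_j$ lies outside a fixed countable set, the reinsurer's \emph{total} payment is a function of $s_j$ alone. For two independent risks, it is therefore never optimal to combine a quota share with proportion in $\oi{0,1}$ on the first risk with a non-constant cover depending only on the second. This agrees with the improvement found numerically in \cite{AAG} for a discretized model.

The criterion can also be solved explicitly. Let $n=2$, let the claims be independent and standard exponential, and let both insurers ask for the distribution of half their claim. The optimal treaty is then unique and deterministic. It is an excess-of-loss cover $y_j=(x_j-a)_+$ whose common retention $a=a(x)\ge0$ is determined by
\begin{equation}\label{eq:explicit}
e^a=e^R-R,\qquad R=(x_1-a)_++(x_2-a)_+ .
\end{equation}
The minimal variance is
\[
2\sum_{m=0}^\infty\frac{m!}{(m+2)^{m+1}}-1\approx0.313,
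\]
compared with $0.5$ for two quota shares. See Appendix \ref{app} for the proofs.\fin
\end{example}

\section{Conclusion and Outlook}\label{sec:con}
We have shown that the claim-by-claim description of optimal treaties does not require differentiability in the retained distributions, finitely many constraints on them, or a Slater condition for these constraints. It holds for arbitrary constraints on disjoint subportfolios and for monotone constraints on arbitrary subportfolios.

Two questions remain open. For $j\in K$ we used that the gross total has no atoms; otherwise \eqref{eq:cross} fails and the endpoints of the layers need a separate treatment. Also, the kernel in Proposition \ref{prop:sharp}(i) is Lipschitz but not smooth, and we do not know whether smoothness restores the principle for overlapping subportfolios.

\appendix
\section{Details of examples}\label{app}
\subsection{Continuation of Example \ref{ex:var}}\leavevmode

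\smallskip
\noindent\textit{Step 1. Among the minimizers of \eqref{eq:varmin} with finite value and $y_j>0$, the value of $s_j$ determines $R$, with at most countably many exceptions.}

\smallskip
At such a minimizer with $s_j>0$, varying $y_j$ gives
\[
\varphi_j(s_j+\varepsilon)\ge\varphi_j(s_j)+2R\varepsilon-\varepsilon^2
\]
for small $\varepsilon$ of either sign. If the same $s_j$ occurs with two values $R<R'$, it is thus a strict local minimizer of $s\mapsto\varphi_j(s)-qs$ for a rational $q\in\oi{2R,2R'}$. Each of these countably many functions has at most countably many strict local minimizers.

\medskip
\noindent\textit{Step 2. The treaty \eqref{eq:explicit} is well defined and feasible.}

\smallskip
The function $\tau(r)=\log(e^r-r)$ is an increasing bijection of $\R_+$. Hence $r\mapsto\sum_j(x_j-\tau(r))_+-r$ is strictly decreasing and has a unique zero $R\ge0$. The retained amounts are $s_j=\min(x_j,\tau(R))$. Let $X_1,X_2$ be the claims, $r\ge0$ and $b=\tau(r)$. Then $R>r$ if and only if $\sum_j(X_j-b)_+>r$. By the lack of memory of the exponential distribution,
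\begin{align*}
\PP(s_1>b)=\PP(X_1>b,\ R>r)&=e^{-b}\big[(1-e^{-b})e^{-r}+e^{-b}(1+r)e^{-r}\big]\\
&=e^{-2b}e^{-r}(e^b+r)=e^{-2b}.
\end{align*}
The same holds for $s_2$.

\medskip
\noindent\textit{Step 3. It is the only optimal treaty, and its variance is as stated.}

\smallskip
Let $\varphi_1(s)=\varphi_2(s)=2\int_0^s\tau^{-1}(b)\,db$. This function is strictly convex, and it is $\nu_j$-integrable because $\tau^{-1}(b)\le b+1$. At the treaty \eqref{eq:explicit}, the derivative of \eqref{eq:varmin} with respect to $y_j$ is $2R-2\tau^{-1}(s_j)$. It vanishes if $y_j>0$ and is non-negative if $y_j=0$. So the treaty selects the unique minimizer of \eqref{eq:varmin} for every $x$. Since $\int\sum_j\varphi_j(s_j)\,d\eta$ has the same finite value for all feasible treaties, optimality and uniqueness follow.

Finally, with $b=\tau(r)$,
\[
\PP(R>r)=e^{-r}\big(2e^{-b}+(r-1)e^{-2b}\big)=-\frac{d}{dr}\,\frac{e^{-r}}{e^r-r}.
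\]
Hence $\mathbb E[R]=1$ and
\[
\mathbb E[R^2]=2\int_0^\infty\frac{e^{-2r}}{1-re^{-r}}\,dr=2\sum_{m=0}^\infty\frac{m!}{(m+2)^{m+1}}.
\]

\end{document}
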